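\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vr}{\mathbf{r}}
\DeclareMathOperator{\supp}{supp}

\title{Statistical Finite Elements Beyond the Sensors:\\ Identifiability and Minimax Rates from a Single Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical finite element method (statFEM) adds a Gaussian model error to the forcing of a partial differential equation and estimates unknown coefficients by marginal likelihood. We determine when calibration can succeed from a single experiment whose sensors cover only part of the domain. For the Poisson equation, the answer is decided by the integral $\int_1^\infty r^{-2}\log S(r)\,\md r$, where $S$ is the spectral density of the model error. (i) If it diverges, as for the squared exponential kernel, noisy readings from an arbitrarily small homogeneous patch almost surely distinguish any two anisotropic diffusivities, domains or kernels, up to a common scale factor and whatever the forcing. (ii) If it converges, as for every Mat\'ern kernel, the diffusivity away from the sensors cannot be estimated consistently, even within a one-parameter family. (iii) For the squared exponential kernel, finitely many unknowns and $n$ readings, maximum marginal likelihood recovers the relative diffusivity at the rate $n^{-1/2}\exp(C\log n/\log\log n)$. So does the invariant law of the interacting particle Langevin algorithm, with any number of particles. This rate is minimax up to the value of $C$, whereas the minimax rate for the overall scale is logarithmic.
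\end{abstract}

\section{Introduction}
\label{sec:intro}
A partial differential equation (PDE) fitted to measurements is rarely exact, and it is now common to represent its error by a Gaussian process (GP). This flexibility has a price, since an observed deviation can be attributed either to the coefficients or to the error. The ambiguity is most serious when there is one structure, with one realisation of the error, and the coefficient of interest lies where no sensor can be placed. We study this situation for the statistical finite element method (statFEM)~\cite{girolami,source}.

Specifically, let $u$ solve
\begin{equation}\label{eq:pde}
L_au:=-\nabla\cdot(a\nabla u)=f+\epsilon\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \epsilon\sim\mathcal{GP}(0,k),
\end{equation}
where $\Omega\subset\bR^d$, $d\ge2$, and $\epsilon$ is drawn once and is not observed. Sensors $x_i$ are placed independently and uniformly in a nonempty open set $\omega\Subset\Omega$ and return
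\begin{equation}\label{eq:obs}
y_i=u(x_i)+r_i,\qquad r_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,n.
\end{equation}
The noise level $\sigma>0$ is known, and $\epsilon$, the $x_i$ and the $r_i$ are independent. Unknown parameters $\eta$ are estimated by
\begin{equation}\label{eq:mmap}
\hat\eta\in\arg\max_{\eta\in\mathcal Z}\ p(\vy|\eta)\,p(\eta),
\end{equation}
where $u$ has been integrated out of $p(\vy|\eta)$. This is the marginal maximum a posteriori (MMAP) estimator, or the maximum marginal likelihood estimator (MMLE) if the prior is flat. We ask whether $\hat\eta$, or any other estimator, finds the true diffusivity as $n\to\infty$, and how quickly. We first review what is known.

\subsection{Statistical Finite Elements}
The statFEM was proposed in~\cite{girolami}. Its theory covers prediction of the state~\cite{karvonen}, mesh refinement~\cite{papandreou} and Langevin sampling~\cite{ula}. Glyn-Davies, Duffin, Kazlauskaite, Girolami and Akyildiz~\cite{source}, whose paper is our starting point, solve~\eqref{eq:mmap} with the interacting particle Langevin algorithm (IPLA)~\cite{ipla}, using squared exponential kernels. They bound the distance from the algorithm to the MMAP estimate of the forcing, and estimate a constant diffusivity numerically. These works do not address whether the estimator itself converges to the true coefficient.

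\subsection{Calibration and Identifiability}
Confounding between parameters and model error is a long-standing difficulty of GP calibration~\cite{koh,bo,tuo}. For an exact PDE observed throughout its domain, rates for the diffusivity are given in~\cite{nvw,wang}. For elliptic equations driven by white noise, Bolin and Kirchner~\cite{bk} characterise when two smooth coefficients give equivalent laws, again with the whole field observed. Qaqish, Banerjee and Li~\cite{qbl} obtain sharp logarithmic rates for the hyperparameters of a squared exponential GP, with no PDE.

Recovery of coefficients away from the sensors is the subject of passive imaging, where uniqueness is deduced from exact covariances or from infinitely long time averages~\cite{hlos,mh}. Neither is available in a single static experiment. Finite-dimensional unknowns can also be determined by random inputs that are known to the observer~\cite{apss,single}. In~\eqref{eq:pde} the random input is latent, and this is the reason that the kernel matters.

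Several of our tools are classical. The logarithmic integral is the criterion of Krein and Levinson for extrapolation~\cite{koosis}, and the exact predictability of the squared exponential GP is well known~\cite{stein}. The role of infinite rank for a single random measurement appears in~\cite{single}, and the covering argument that exploits it is of the type used in~\cite{hk}. The use of a nonlocal operator to reach a remote coefficient has a precedent in the fractional Calder\'on problem~\cite{gsu}. Recovery of sufficiently regular tensors from interior solutions is studied in~\cite{bu}.

\subsection{Our contribution}
We give a necessary and sufficient condition on the kernel for statFEM calibration beyond the sensors, and we find the rate for the kernel used in~\cite{source}. In detail:
\begin{itemize}
\item Theorem~\ref{thm:dichotomy} shows that divergence of the logarithmic integral makes the laws of the data mutually singular for any two diffusivity tensors, domains or kernels, up to scale. The tensors are assumed constant on some small ball of sensors and may be discontinuous elsewhere. When the integral converges, all models that agree on a homogeneous neighbourhood of the sensors have equivalent laws.
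\item Corollary~\ref{cor:consistency} turns this into a criterion for the existence of a consistent estimator in finite-dimensional families.
\item Theorem~\ref{thm:rate} shows that, for the squared exponential kernel, the minimax rate for a remote diffusivity is $n^{-1/2}\exp(\Theta(\log n/\log\log n))$. It is attained by the MMLE, the MMAP estimator and the invariant law of the IPLA, even if the kernel hyperparameters are estimated or wrong.
\item Proposition~\ref{prop:scale} shows that the overall scale of the diffusivity has minimax rate $(\log n/\log\log n)^{-d/2}$. Thus a constant diffusivity is asymptotically much harder to estimate than the contrast of a distant inclusion.
\end{itemize}

Section~\ref{sec:background} fixes the model and recalls the tools. Section~\ref{sec:ident} treats identifiability, section~\ref{sec:rates} gives the rates, and section~\ref{sec:nonlinear} covers the nonlinear Poisson equation. Section~\ref{sec:conclusions} concludes. The main proofs are in the appendices.

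\section{Technical Background}
\label{sec:background}

\subsection{Statistical Finite Elements for Linear PDEs}
We fix $\omega$ and $\sigma$. A \emph{model} is a tuple $(\Omega,a,f,S)$ as follows.
\begin{itemize}
\item $\Omega$ is a bounded connected Lipschitz domain containing $\bar\omega$, and $f\in L^\infty(\Omega)$.
\item $a$ is a bounded, measurable, symmetric and uniformly positive definite matrix field with the \emph{unique continuation property}: a weak solution of $L_aw=0$ on a connected open set that vanishes on a ball is zero.
\item $k(x,x')=\int e^{i(x-x')\cdot\xi}S(|\xi|)\,\md\xi$, where $S$ is positive, continuous and nonincreasing, and $S(r)=O(r^{-d-\delta})$ for some $\delta>0$.
\end{itemize}
Unique continuation is automatic if $d=2$~\cite{alessandrini}, and holds for Lipschitz $a$ in any dimension~\cite{gl}. It also holds if $a$ is constant on each element of a finite polyhedral mesh. Indeed, a solution that vanishes on one side of a face solves the constant coefficient equation of the other side across that face, and so is analytic there.

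The process $\epsilon$ has continuous paths. By the De Giorgi--Nash theorem~\cite[Chapter~8]{gt}, $L_a^{-1}$ maps bounded functions to bounded, locally H\"older functions, so~\eqref{eq:obs} is well defined. The statFEM system is the Galerkin discretisation of~\eqref{eq:pde}. We work with the stationary kernel itself, not with the boundary-constrained approximation implemented in~\cite{source}.

Write $\hat v(\xi)=\int e^{-ix\cdot\xi}v(x)\,\md x$. For compactly supported $v\in L^2$ put
\[
\|v\|_k^2:=\mathbb E|\langle\epsilon,v\rangle|^2=\int|\hat v|^2S\,\md\xi .
\]
The reproducing kernel Hilbert space $H$ of $k$ has norm $\|h\|_H^2=(2\pi)^{-2d}\int|\hat h|^2/S\,\md\xi$. Its restriction to $L^2(\Omega)$ is Hilbert--Schmidt, and has dense range because $S>0$. We write $\omega_\delta$ for the open $\delta$-neighbourhood of $\omega$. Constants $c,C>0$ may change from line to line.

\subsection{Equivalence of Gaussian Measures}
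\label{subsec:fh}
Let $\bP$ be the law of the infinite sequence $(x_i,y_i)_{i\ge1}$, and let $\mu$ be the Gaussian law of $u|_\omega$ in $L^2(\omega)$. For bounded $\phi$,
\begin{equation}\label{eq:lln}
\frac{|\omega|}{n}\sum_{i=1}^ny_i\phi(x_i)\longrightarrow\int_\omega u\phi\,\md x\qquad\text{almost surely}.
\end{equation}
Hence $u|_\omega$ is a measurable function of the data. Conversely, the data are generated from $u|_\omega$ by a Markov kernel. Neither operation depends on the model, so two laws $\bP_1,\bP_2$ are singular, or equivalent, exactly when $\mu_1,\mu_2$ are.

By the Feldman--H\'ajek theorem~\cite[Theorem~2.25]{dpz}, Gaussian measures with covariances $C_1,C_2$ are either singular or equivalent. They are equivalent if and only if $C_1^{1/2}$ and $C_2^{1/2}$ have the same range, this range contains the difference of the means, and
\begin{equation}\label{eq:fh}
C_2-C_1=C_1^{1/2}YC_1^{1/2}\quad\text{for a Hilbert--Schmidt operator }Y.
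\end{equation}

\subsection{The Logarithmic Integral}
Define
\[
\cI(S):=\int_1^\infty\frac{-\log S(r)}{r^2}\,\md r\in(-\infty,\infty].
\]
It is infinite for squared exponential kernels and finite for Mat\'ern kernels. It is finite for $S(r)=e^{-\sqrt r}$, although the kernel is infinitely differentiable. It is infinite for $S(r)=e^{-r/\log(e+r)}$, although the kernel is not analytic.

\begin{lemma}\label{lem:levinson}
(a) Let $\cI(S)=\infty$. For every ball $B$ and every nonzero real polynomial $P$, the functions $\hat\psi$ with $\psi\in C_c^\infty(B;\mathbb C)$ are dense in $L^2(P^2S\,\md\xi)$.

(b) Let $\cI(S)<\infty$. For every positive definite matrix $A$ and every $\delta>0$ there is a real $\rho\in C_c^2(\{|x|<\delta\})$, depending only on $x^\top A^{-1}x$, such that $\int\rho=1$ and $L_A\rho\in H$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:levinson}.\end{proof}

\section{Identifiability for Linear Poisson PDE}
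\label{sec:ident}

\subsection{Singularity and Equivalence of the Data}
The deterministic ingredient is that no perturbation of the diffusivity has a finite-dimensional effect on a ball.

\begin{lemma}\label{lem:rank}
Let $(\Omega,a)$ be as in a model and let $B\subset\Omega$ be a ball. Let $e$ be a bounded measurable symmetric matrix field that is not almost everywhere zero. Then the map $v\mapsto(L_a^{-1}L_ev)|_B$ on $H_0^1(\Omega)$ has infinite rank.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rank}.\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $(\Omega_j,a_j,f_j,S_j)$, $j=1,2$, be two models with data laws $\bP_j$.

(a) Suppose that $\cI(S_1)=\infty$ and that each of $a_1,a_2$ is constant on a common ball $B\subset\omega$. Then $\bP_1$ and $\bP_2$ are mutually singular unless, for some $c>0$,
\begin{equation}\label{eq:scaling}
\Omega_2=\Omega_1,\qquad a_2=c\,a_1\ \text{ a.e.},\qquad S_2=c^2S_1 .
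\end{equation}

(b) Suppose that $S_1=S_2$ and $\cI(S_1)<\infty$. Suppose also that, on a neighbourhood of $\bar\omega$, $f_1=f_2$ and $a_1=a_2=A$ for a constant matrix $A$. Then $\bP_1$ and $\bP_2$ are equivalent, whatever the domains, diffusivities and forcings are elsewhere.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dichotomy}.\end{proof}

\begin{remark}
The exception~\eqref{eq:scaling} is unavoidable, since multiplying~\eqref{eq:pde} by $c$ does not change $u$. There is no other exception. In particular, the changes of variables that obstruct uniqueness in the anisotropic Calder\'on problem play no role here. Part (a) assumes nothing about the forcings and does not require the two constant values on $B$ to agree. For elementwise constant tensors, its hypothesis on $B$ holds for every $\omega$. \hfill$\diamond$
\end{remark}

\subsection{Consistent Estimation}
Fix $\Omega$ and $f$. A \emph{family} consists of the diffusivities
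\[
a=\varkappa\,a_\theta,\qquad a_\theta=a_0+\sum_{j=1}^p\theta_je_j,\qquad\theta\in\Theta,\quad\varkappa>0,
\]
where $\Theta\subset\bR^p$ is a compact box with nonempty interior and each $a_\theta$ is as in a model. The $e_j$ are linearly independent bounded symmetric fields that vanish on a ball $B\subset\omega$, on which $a_0$ equals a constant matrix $A$. The family is \emph{remote} if $e_j=0$ and $a_0=A$ on a neighbourhood of $\bar\omega$. For a scalar elementwise constant diffusivity, $\varkappa$ is its value on one element that meets $\omega$, and $\theta$ lists the ratios of the other values to $\varkappa$.

Write $K_\theta g=(L_{a_\theta}^{-1}g)|_\omega$ and $z=f+\epsilon$, so that $u|_\omega=\varkappa^{-1}K_\theta z$.

\begin{lemma}\label{lem:stability}
For any family and any $S$, there is almost surely a constant $c(z)>0$ such that
\[
\|(K_\theta-K_{\theta'})z\|_{L^2(B)}\ge c(z)\,|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta .
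\]
\end{lemma}

\begin{corollary}\label{cor:consistency}
Let $f$, $S$ and $\varkappa$ be known. If $\cI(S)=\infty$, every family admits an estimator of $\theta$ that is consistent at every point of $\Theta$. If $\cI(S)<\infty$ and the family is remote, no estimator is consistent at two distinct points.
\end{corollary}
\begin{proof}For both statements, see Appendix~\ref{app:stability}.\end{proof}

\section{Convergence analysis}
\label{sec:rates}
In this section the kernel is $k_{s,\ell}(x,x')=s^2\exp(-|x-x'|^2/2\ell^2)$, and the data are generated with parameters $(\theta_0,\varkappa_0,s_0,\ell_0)$. The forcing is known and extends to an entire function with $|f(\zeta)|\le Ce^{C|\zeta|^2}$ on $\mathbb C^d$. This allows the sinusoids and Gaussian bumps used in~\cite{source}.

We estimate $\eta=(\theta,\varkappa,s,\ell)$ over $\mathcal Z=\Theta\times I_1\times I_2\times I_3$, where each $I_j\subset(0,\infty)$ is a compact interval or a point. We require $(\theta_0,\varkappa_0)\in\Theta\times I_1$, but $I_2\times I_3$ need not contain $(s_0,\ell_0)$. The prior has a density bounded above and below with respect to the uniform law on $\mathcal Z$.

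The likelihood may be computed with $K_\theta$ or with any linear discretisation $\tilde K_\theta$, measurable in $\theta$, such that
\begin{equation}\label{eq:mesh}
\sup_\omega|(\tilde K_\theta-K_\theta)g|\le n^{-1}\|g\|_{L^\infty(\Omega)}\qquad\text{for all }\theta\text{ and }g.
\end{equation}
With $N$ particles, the parameter marginal of the invariant law of the IPLA diffusion is $\pi_N(\eta)\propto(p(\vy|\eta)p(\eta))^N$~\cite{ipla}, which we consider on $\mathcal Z$. For $N=1$ it is the posterior. Put
\[
m_n:=\frac{\log n}{\log\log n}.
\]

\begin{theorem}\label{thm:rate}
(a) For any family there is $C<\infty$ with the following property. Let $\hat\eta$ attain the supremum in~\eqref{eq:mmap} to within a factor two, or let it be drawn from $\pi_N$. Then
\[
\bP\big(|\hat\theta-\theta_0|>n^{-1/2}e^{Cm_n}\big)\longrightarrow0,
\]
uniformly in $(\theta_0,\varkappa_0)\in\Theta\times I_1$ and $N\ge1$.

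(b) For any remote family there is $c>0$ such that every estimator $\tilde\theta$, even one that knows $(\varkappa_0,s_0,\ell_0)$, satisfies
\[
\liminf_{n\to\infty}\ \sup_{\theta_0\in\Theta}\ \bP\big(|\tilde\theta-\theta_0|\ge n^{-1/2}e^{cm_n}\big)\ge\tfrac12 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Since $e^{Cm_n}=n^{o(1)}$, the infinite-dimensional model error costs less than any power of $n$. By (b), it costs more than any power of $\log n$. The scale behaves differently.

\begin{proposition}\label{prop:scale}
Suppose that the kernel is known, $f\in H$, and $I_1$ is not a point. There is an estimator of $\varkappa$, which does not use $\theta_0$, with error $O_\bP(m_n^{-d/2})$ uniformly over $\Theta\times I_1$. Conversely, even if $\theta_0$ is known, for large $n$ every estimator errs by at least $c\,m_n^{-d/2}$ with probability at least $1/4$ for some $\varkappa_0\in I_1$.
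\end{proposition}
\begin{proof}See Appendix~\ref{app:scale}.\end{proof}

This is the rate found in~\cite{qbl} for the variance of a directly observed GP. The scale can be learned only from the amplitude of the model error, whereas $\theta$ is learned from an exact relation between that error and $u|_\omega$.

\begin{remark}\label{rem:warning}
The fast rate depends on the kernel being of the right type, and the data cannot confirm this. Take a remote family and any $\theta_1\in\Theta$. Let $w=(L_{a_{\theta_1}}^{-1}-L_{a_{\theta_0}}^{-1})z$, and let $\chi$ be a smooth cutoff that equals one on $\omega$ and is supported in the homogeneous neighbourhood. Then
\[
K_{\theta_0}\big(z+L_A(\chi w)\big)=K_{\theta_1}z .
\]
The added error $L_A(\chi w)$ is smooth and vanishes on $\omega$. If it is present, Theorem~\ref{thm:rate}(a) shows that the MMLE converges at a nearly parametric rate to the wrong value $\theta_1$. \hfill$\diamond$
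\end{remark}

\section{Nonlinear Extension}
\label{sec:nonlinear}
Consider now $-\nabla\cdot(q(u)\,a\nabla u)=f+\epsilon$ with zero boundary values, where $q$ is known, continuous and bounded below by a positive constant. The choice $q(u)=1+u^2$ is that of~\cite{source}. The law of $u$ is no longer Gaussian.

\begin{corollary}
Theorem~\ref{thm:dichotomy} holds for the bounded weak solution of this equation, with the same $q$ in both models.
\end{corollary}
\begin{proof}
The Kirchhoff transform $\Phi(t)=\int_0^tq$ is a $C^1$ diffeomorphism of $\bR$, and $u$ solves the equation exactly when $\Phi(u)$ solves~\eqref{eq:pde}. Composition with $\Phi$ is a homeomorphism of $C(\bar\omega)$, so it preserves singularity and equivalence. The passage from the law of $u|_\omega$ to that of the data in section~\ref{subsec:fh} did not use Gaussianity.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
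For a single experiment, the choice of the statFEM kernel decides whether the diffusivity beyond the sensors can be learned at all, and the dividing line is the logarithmic integral. With a Mat\'ern kernel, some uncertainty remains however many readings are taken. With a squared exponential kernel, marginal likelihood removes it at a nearly parametric and essentially optimal rate, subject to the caution in Remark~\ref{rem:warning}.

Several questions remain. Theorem~\ref{thm:dichotomy} separates infinite-dimensional models in pairs, while our estimators concern a fixed finite-dimensional family. We have not quantified the dependence on $p$ or on the size of $\omega$, nor matched the two constants in Theorem~\ref{thm:rate}. Finally, our result for the IPLA concerns its invariant law and not the time needed to reach it.

\appendix

\section{Proof of Lemma~\ref{lem:levinson}}
\label{app:levinson}
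We use two classical results of Levinson and of Paley and Wiener~\cite[Chapters VII and X]{koosis}.
\begin{itemize}
\item[(L1)] Let $\nu$ be a finite complex measure on $\bR$ with $\int_1^\infty r^{-2}\log|\nu|(\{|t|\ge r\})\,\md r=-\infty$. If its Fourier transform vanishes on an interval, then $\nu=0$.
\item[(L2)] Let $\Psi\ge0$ be nondecreasing with $\int_1^\infty r^{-2}\Psi(r)\,\md r<\infty$. Then every interval supports a nonzero integrable $g$ with $|\hat g(t)|\le Ce^{-\Psi(|t|)}$.
\end{itemize}

(a) By translation, take $B=\{|x|<2\delta\}$. Let $F\in L^2(P^2S)$ be orthogonal to all the $\hat\psi$. Fix a nonzero $\psi_0\in C_c^\infty(\{|x|<\delta\})$ and put $G=F\,\overline{\hat\psi_0}\,P^2S$. Testing against translates of $\psi_0$ shows that $h(x)=\int e^{ix\cdot\xi}G\,\md\xi$ vanishes for $|x|<\delta$. By the Cauchy--Schwarz inequality and the monotonicity of $S$,
\[
\int_{|\xi|\ge r}|G|\,\md\xi\le\|F\|_{L^2(P^2S)}\,\|P\hat\psi_0\|_{L^2}\,S(r)^{1/2}.
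\]
For a unit vector $v$, the image of $G\,\md\xi$ under $\xi\mapsto v\cdot\xi$ therefore satisfies the hypotheses of (L1). So $h(tv)=0$ for all $t$ and $v$, and $G=0$. Since $P\hat\psi_0\neq0$ almost everywhere, $F=0$.

(b) Let $\lambda=\sqrt d\,\|A^{-1/2}\|$. Apply (L2) on a short interval around zero, with
\[
\Psi(r)=\log\big(S(0)/S(\lambda r)\big)+(d+3)\log(1+r).
\]
If $\int g=0$, replace $g$ by its compactly supported primitive. This can happen only finitely often, because $\hat g$ is entire and nonzero. After normalising and taking the real part, $g$ is real, $\int g=1$, and the decay bound still holds.

Let $\rho_0$ be the average of $g(x_1)\cdots g(x_d)$ over rotations, so that $|\hat\rho_0(\xi)|\le Ce^{-\Psi(|\xi|/\sqrt d)}$. Then $\rho(x)=\rho_0(A^{-1/2}x)/\det A^{1/2}$ satisfies $|\hat\rho(\xi)|\le CS(|\xi|)(1+|\xi|)^{-d-3}$. Hence $\rho\in C^2$ and $L_A\rho\in H$. \qed

\section{Proof of Lemma~\ref{lem:rank}}
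\label{app:rank}
The operator $R=L_a^{-1}L_e$ is bounded on $H_0^1(\Omega)$. Suppose that $v\mapsto(Rv)|_B$ has finite rank $\nu$. We show that $R$ is local, then that it is a multiplication operator, and finally that $e=0$.

\emph{Step 1: locality.} Consider closed balls $D\subset\Omega$ of smaller radius than $B$. Call $D$ \emph{good} if $\supp Rv\subset D$ for every smooth $v$ supported in $D$. A ball contained in a good ball is good, by unique continuation.

Suppose that $D_0,\dots,D_\nu$ are disjoint and none is good, with witnesses $v_0,\dots,v_\nu$. Some nontrivial combination $v=\sum c_jv_j$ has $Rv=0$ on $B$. The set $\Omega\setminus\bigcup D_j$ meets $B$, and it is connected because $d\ge2$. On it $L_aRv=0$, so $Rv$ vanishes there. Consequently $w_j=1_{D_j}Rv$ belongs to $H_0^1(\Omega)$ and solves $L_aw_j=c_jL_ev_j$. Thus $c_jRv_j=w_j$ is supported in $D_j$, which is a contradiction when $c_j\ne0$.

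It follows that at most $\nu$ points fail to be the centre of a good ball. Removing them leaves a connected open set $\Omega'$. A partition of unity subordinate to arbitrarily small good balls gives
\[
\supp Rv\subset\supp v\qquad\text{for all }v\in C_c^\infty(\Omega').
\]

\emph{Step 2: $R$ is a multiplication.} We argue as in Peetre's theorem~\cite{peetre}. By locality there is $b\in H^1_{\rm loc}(\Omega')$ such that $b=R\chi$ on every open set on which $\chi\in C_c^\infty(\Omega')$ equals one. Let $v\in C_c^\infty(\Omega')$ and let $x_0\in\Omega'$ be a Lebesgue point of both $Rv$ and $b$. Choose $\chi\in C_c^\infty(\{|x|<2\})$ equal to one on the unit ball, and for small $\tau$ put
\[
v_\tau=(v-v(x_0))\,\chi\big((\cdot-x_0)/\tau\big).
\]
Then $\|v_\tau\|_{H^1}\le C\tau^{d/2}$. Since $Rv_\tau$ is supported in a ball of radius $2\tau$, Poincar\'e's inequality gives $\|Rv_\tau\|_{L^2}\le C\tau^{1+d/2}$. On $\{|x-x_0|<\tau\}$ we have $Rv_\tau=Rv-v(x_0)b$, so the average of this function there is $O(\tau)$. Hence $Rv=bv$ almost everywhere.

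\emph{Step 3: conclusion.} For $v,v'\in C_c^\infty(\Omega')$, the expression $\int a\nabla(bv)\cdot\nabla v'=\int e\nabla v\cdot\nabla v'$ is symmetric in $v$ and $v'$. Therefore
\[
\int a\nabla b\cdot(v\nabla v'-v'\nabla v)\,\md x=0 .
\]
Taking $v'=x_jv$ gives $\int(a\nabla b)_jv^2=0$ for all $v$ and $j$. So $b$ is constant, and finite rank on $B$ forces $b=0$. Hence $\int e\nabla v\cdot\nabla v=0$ for all $v\in C_c^\infty(\Omega')$. Adding this identity for $v\cos(\xi\cdot x)$ and $v\sin(\xi\cdot x)$ gives $\int v^2\,\xi^\top e\,\xi=0$ for every $\xi$. Thus $e=0$ almost everywhere, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}
\label{app:dichotomy}
By section~\ref{subsec:fh} it suffices to study the Gaussian laws $\mu_j$, whose covariances we denote by $C_j$. Write $L_j$ for the Dirichlet operator $L_{a_j}$ on $\Omega_j$.

\subsection{Singularity}
Suppose that $\mu_1$ and $\mu_2$ are not singular, so that~\eqref{eq:fh} holds. We allow complex test functions. For $\phi\in L^2(\omega)$, self-adjointness gives
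\[
Q_j(\phi):=\langle C_j\phi,\phi\rangle=\|L_j^{-1}\phi\|_{k_j}^2,
\]
where functions are extended by zero. By~\eqref{eq:fh}, $Q_2\le CQ_1$.

\emph{Step 1: the kernel and the tensor on $B$.} Let $A_j$ be the value of $a_j$ on $B$, and put $P_j(\xi)=\xi^\top A_j\xi$. For $\psi\in C_c^\infty(B)$ take $\phi=L_{A_1}L_{A_2}\psi$. Constant coefficient operators commute, so $L_1^{-1}\phi=L_{A_2}\psi$ and $L_2^{-1}\phi=L_{A_1}\psi$. Hence
\[
Q_j(\phi)=\int|\hat\psi|^2g_j\,\md\xi,\qquad g_1=P_2^2S_1,\quad g_2=P_1^2S_2 .
\]
By Lemma~\ref{lem:levinson}(a), the map $\hat\psi\mapsto\hat\psi$ extends to a bounded operator $V:L^2(g_1)\to L^2(g_2)$. Likewise $\hat\psi\mapsto C_1^{1/2}\phi$ extends to an isometry $O$ on $L^2(g_1)$. By~\eqref{eq:fh}, $Z:=V^*V-I=O^*YO$ is compact.

Let $E_x$ denote multiplication by $e^{-ix\cdot\xi}$, a unitary group on both weighted spaces. If $\psi$ is supported in the concentric ball of half the radius and $|x|$ is less than that half radius, then $VE_x\hat\psi=E_xV\hat\psi$. These $\hat\psi$ are still dense. So $VE_x=E_xV$ for small $x$, and for all $x$ by the group property. Thus $Z$ commutes with every $E_x$.

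By the Riemann--Lebesgue lemma, $E_xF\to0$ weakly as $|x|\to\infty$ for each $F\in L^2(g_1)$. Compactness gives $\|ZF\|=\|ZE_xF\|\to0$, so $Z=0$ and $V$ is an isometry. Comparing the inner products of $E_x\hat\psi$ and $\hat\psi$ in the two spaces, we obtain
\[
\int e^{-ix\cdot\xi}|\hat\psi|^2(g_1-g_2)\,\md\xi=0\qquad\text{for all }x\in\bR^d .
\]
Hence $g_1=g_2$. The function $P_2/P_1=(S_2/S_1)^{1/2}$ is then both radial and homogeneous of degree zero, so it equals a constant $c$. Replacing $(a_2,f_2,S_2)$ by $(a_2/c,f_2/c,S_2/c^2)$ does not change $\mu_2$. We may therefore assume that $A_1=A_2=A$ and $S_1=S_2=S$.

\emph{Step 2: the domain and the tensor elsewhere.} Fix $\phi\in C_c^\infty(B)$ and put $v_j=L_j^{-1}\phi$. For $\psi\in C_c^\infty(B)$ we have $L_j^{-1}(\phi-L_A\psi)=v_j-\psi$. So $Q_2\le CQ_1$ gives
\[
\|v_2-\psi\|_k^2\le C\|v_1-\psi\|_k^2 .
\]
By Lemma~\ref{lem:levinson}(a), the right side can be made arbitrarily small. Hence $\|v_1-v_2\|_k=0$, and $v_1=v_2$ almost everywhere on $\bR^d$.

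If $\phi\ge0$ is nonzero, then $v_j>0$ in $\Omega_j$ by the strong maximum principle. So the two domains agree up to a null set, and being Lipschitz they coincide. By self-adjointness, $(L_1^{-1}-L_2^{-1})g$ vanishes on $B$ for every $g\in H^{-1}(\Omega_1)$. Since
\[
L_1^{-1}-L_2^{-1}=L_1^{-1}L_{a_2-a_1}L_2^{-1},
\]
Lemma~\ref{lem:rank} gives $a_1=a_2$. This proves (a).

\subsection{Equivalence}
Let $U\subset\Omega_1\cap\Omega_2$ be the neighbourhood in the statement. Choose $\delta$ with $\omega_{3\delta}\subset U$, and take $\rho$ from Lemma~\ref{lem:levinson}(b). Write $K_jg=(L_j^{-1}g)|_\omega$. For $w\in L^2(U)$ with $L_Aw=0$ in $U$, define
\[
\tilde w=\rho*(1_{\omega_\delta}w),\qquad \mathcal Tw=L_A\tilde w=(L_A\rho)*(1_{\omega_\delta}w).
\]
The mean value property on the ellipsoids $x^\top A^{-1}x=\text{const}$ gives $\tilde w=w$ on $\omega$. Also $\tilde w\in C_c^2(U)$, so $L_1^{-1}\mathcal Tw=\tilde w$. Consequently
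\begin{equation}\label{eq:lift}
K_1\mathcal Tw=w|_\omega,\qquad\|\mathcal Tw\|_H\le\|L_A\rho\|_H\|w\|_{L^1(U)} .
\end{equation}

For $g\in L^2(\Omega_1\cup\Omega_2)$, the function $w=L_2^{-1}g-L_1^{-1}g$ solves $L_Aw=0$ in $U$. So $Mg=\mathcal Tw$ defines a bounded operator from $L^2(\Omega_1\cup\Omega_2)$ to $H$. Viewed on $H$, it is Hilbert--Schmidt, and $K_2=K_1(I+M)$.

Regarding $K_j$ as an operator on $H$, we have $C_j=K_jK_j^*$, and the range of $C_j^{1/2}$ is $K_jH$. We have shown that $K_2H\subset K_1H$, and the reverse inclusion follows by exchanging the models. The difference of the means lies in $K_1H$, by~\eqref{eq:lift} with $w=L_2^{-1}f_2-L_1^{-1}f_1$. Finally,
\[
C_2-C_1=K_1(M+M^*+MM^*)K_1^*,
\]
and $K_1$ is $C_1^{1/2}$ times a partial isometry. So~\eqref{eq:fh} holds, which proves (b). \qed

\section{Proofs of Lemma~\ref{lem:stability} and Corollary~\ref{cor:consistency}}
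\label{app:stability}
\emph{The lemma.} For $\lambda=(\theta,\theta',v)$ in the compact set $\Theta^2\times\{v\in\bR^p:|v|=1\}$, put
\[
D_\lambda g=\big(L_{a_\theta}^{-1}L_{\sum_jv_je_j}L_{a_{\theta'}}^{-1}g\big)\big|_B .
\]
The map $\lambda\mapsto D_\lambda$ is Lipschitz into the bounded operators from $L^2(\Omega)$ to $L^2(B)$. For $v=(\theta'-\theta)/|\theta'-\theta|$ we have $(K_\theta-K_{\theta'})z=|\theta-\theta'|D_\lambda z$ on $B$. By compactness, it suffices to show that almost surely $D_\lambda z\ne0$ for all $\lambda$.

Since $L_{a_{\theta'}}^{-1}H$ is dense in $H_0^1(\Omega)$, Lemma~\ref{lem:rank} shows that $D_\lambda$ has infinite rank on $H$. Its $(3p+1)$-th singular value is positive and continuous in $\lambda$, and hence bounded below. Projecting the Gaussian vector $D_\lambda z$ on the leading $3p+1$ singular directions gives $\bP(\|D_\lambda z\|\le\tau)\le C\tau^{3p+1}$, uniformly in $\lambda$.

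Take a $\tau$-net of the index set with $O(\tau^{-3p})$ points. If $\|z\|_{L^2(\Omega)}\le R$ and $D_\lambda z=0$ for some $\lambda$, then $\|D_{\lambda'}z\|\le CR\tau$ at some net point $\lambda'$. This has probability $O(R^{3p+1}\tau)$. Let $\tau\to0$ and then $R\to\infty$. \qed

\medskip
\emph{The corollary.} Take $\varkappa=1$ and suppose that $\cI(S)=\infty$. The averages in~\eqref{eq:lln} have mean squared error at most $C\|\phi\|_\infty^2/n$, uniformly in $\theta$. For $\psi\in C_c^\infty(B)$ they provide estimates of
\[
\langle\epsilon,\psi\rangle=\langle u,L_A\psi\rangle-\langle f,\psi\rangle .
\]
By Lemma~\ref{lem:levinson}(a), these variables approximate $\langle\epsilon,v\rangle$ in mean square for every $v\in L^2(\Omega)$. Let the number of estimated basis coefficients and the accuracy of these approximations grow sufficiently slowly with $n$. This gives estimators, not depending on $\theta$, with $\hat z\to z$ in $L^2(\Omega)$ and $\hat u\to u$ in $L^2(B)$ in probability. A measurable minimiser $\hat\theta$ of $\|\hat u-K_\theta\hat z\|_{L^2(B)}$ then satisfies
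\[
c(z)|\hat\theta-\theta_0|\le2\|\hat u-u\|_{L^2(B)}+C\|\hat z-z\|_{L^2(\Omega)},
\]
so it is consistent.

If $\cI(S)<\infty$ and the family is remote, the laws are equivalent by Theorem~\ref{thm:dichotomy}(b). Limits in probability agree under equivalent laws, so no estimator converges to two different constants. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}
We take $\sigma=1$, which affects only constants, and assume throughout that $n$ is large. Note that $e^{m_n}$ exceeds every fixed power of $\log n$.

\subsection{Approximation and extrapolation}
We write the estimates for $s=\ell=1$. By scaling they hold, with uniform constants, for $(s,\ell)$ in any compact subset of $(0,\infty)^2$. Let $\bD_R\subset\mathbb C^d$ be the closed polydisc of radius $R$, and fix $R_0\ge1$ with $\Omega\subset\bD_{R_0}$.

The functions $\varphi_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $H$~\cite{shs}. Thus $\epsilon=\sum_\alpha\xi_\alpha\varphi_\alpha$ with independent standard Gaussians $\xi_\alpha$. Let $\cE$ be the space of entire functions, real on $\bR^d$, with finite norm $\|g\|_\cE=\sup_\zeta|g(\zeta)|e^{-\beta|\zeta|^2}$. We have $\sum_\alpha2^{|\alpha|}|\varphi_\alpha(\zeta)|^2\le e^{3|\zeta|^2}$. By the Cauchy--Schwarz inequality, we can therefore fix $\beta$ so large that
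\[
f\in\cE,\qquad\mathbb E\|\epsilon\|_\cE^2<\infty,\qquad\|h\|_\cE\le C\|h\|_H .
\]

For entire $g$, let $g_\alpha/\sqrt{\alpha!}$ be the Taylor coefficients of $g(\zeta)e^{\zeta\cdot\zeta/2}$, and let $M_R$ be the maximum modulus of this product on $\bD_R$. Put $T_jg=\sum_{|\alpha|\le j}g_\alpha\varphi_\alpha$. Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
|g_\alpha|\le M_R\sqrt{\alpha!}\,R^{-|\alpha|}.
\end{equation}
Since $\alpha!\le j^{|\alpha|}$ for $|\alpha|\le j$, it follows that for $R\ge2R_0$,
\begin{equation}\label{eq:trunc}
\sup_{\bD_{R_0}}|g-T_jg|\le CM_R(2R_0/R)^j,\qquad\|T_jg\|_H\le M_R(j+1)^{d/2}\max(1,\sqrt j/R)^j .
\end{equation}
For $g\in\cE$ take $j=j_n:=\lceil4m_n\rceil$ and $R=\sqrt j$, and write $T=T_{j_n}$. Then $M_R\le e^{Cj}\|g\|_\cE$ and $j^{-j/2}=n^{-2+o(1)}$, so
\begin{equation}\label{eq:approx}
\sup_{\bD_{R_0}}|g-Tg|\le\|g\|_\cE/n,\qquad\|Tg\|_H\le e^{Cm_n}\|g\|_\cE .
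\end{equation}

\begin{lemma}\label{lem:extrap}
If $g\in\cE$ and $L_Aw=g$ in $B$, then $\sup_{\bD_{R_0}}|g|\le e^{Cm_n}\big(\|w\|_{L^2(B)}+\|g\|_\cE/n\big)$.
\end{lemma}
\begin{proof}
Fix a cube $Q\Subset B$ and $0\le\chi\in C_c^\infty(B)$ equal to one on $Q$. The function $h=Tg$ is a fixed Gaussian times a polynomial of degree at most $j_n$. Expand that polynomial in the Legendre basis of $Q$, whose members grow at most exponentially in their degree on a fixed polydisc. This gives $\sup_{\bD_{2R_0}}|h|\le e^{Cm_n}\|h\|_{L^2(Q)}$. By Cauchy's inequality, the same bound holds for the first two derivatives of $h$ on $B$. Hence
\[
\|h\|_{L^2(Q)}^2\le\langle h,\chi h\rangle=\langle w,L_A(\chi h)\rangle+\langle h-g,\chi h\rangle\le e^{Cm_n}\|h\|_{L^2(Q)}\big(\|w\|_{L^2(B)}+\|g\|_\cE/n\big).
\]
Combining these bounds with~\eqref{eq:approx} proves the lemma.
\end{proof}

\subsection{Upper bound}
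The operators $L_{a_\theta}^{-1}$ are Lipschitz in $\theta$ on $L^2(\Omega)$. They are also uniformly bounded from $L^\infty(\Omega)$ to a H\"older space on a neighbourhood of $\bar\omega$. By interpolation, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:holder}
\sup_\omega|(K_\theta-K_{\theta'})g|\le C|\theta-\theta'|^\gamma\|g\|_{L^\infty(\Omega)} .
\end{equation}

Put $t=1/\varkappa$. Let $|\cdot|_n$ and $\langle\cdot,\cdot\rangle_n$ be the Euclidean norm and inner product of values at the sensors. Let $H_\eta$ be the space associated with $k_{s,\ell}$, and define $X_\eta:H_\eta\to\bR^n$ by $X_\eta h=(t\tilde K_\theta h(x_i))_i$. Up to an additive constant, $-2\log p(\vy|\eta)$ equals
\begin{equation}\label{eq:J}
J(\eta)=\min_{h\in H_\eta}\Big\{|\vy-t\tilde K_\theta(f+h)|_n^2+\|h\|_{H_\eta}^2\Big\}+\log\det(I+X_\eta^*X_\eta).
\end{equation}
We work on the event where $\|\epsilon\|_\cE\le\log n$, $|\vr|_n\le2\sqrt n$ and $c(z)\ge1/\log n$. Its probability tends to one and does not depend on $(\theta_0,\varkappa_0)$.

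\emph{Step 1: the value of the likelihood.} Suppose that $|\theta-\theta_0|+|t-t_0|\le n^{-1/\gamma}$, with $(s,\ell)$ arbitrary. In~\eqref{eq:J} take $h=T\epsilon$, formed in the basis of $H_\eta$. By~\eqref{eq:mesh}, \eqref{eq:approx} and~\eqref{eq:holder}, each residual is $r_i+O(n^{-1}\log n)$, and $\|h\|_{H_\eta}\le e^{Cm_n}$. Hadamard's inequality gives
\[
\log\det(I+X_\eta^*X_\eta)\le\sum_\alpha\log\big(1+Cn\|\varphi_\alpha\|_{L^\infty(\Omega)}^2\big)\le Cj_n^d\log n+Cn\sum_{i>j_n}\frac{C^i}{i!}\le C(\log n)^{d+1}.
\]
So $J\le|\vr|_n^2+\Lambda$, with $\Lambda=e^{C_0m_n}$, on a subset of $\mathcal Z$ of uniform measure at least $n^{-C}$. An approximate maximiser therefore satisfies
\begin{equation}\label{eq:level}
J(\hat\eta)\le|\vr|_n^2+2\Lambda .
\end{equation}
A draw from $\pi_N$ violates~\eqref{eq:level} with probability at most $n^C(Ce^{-\Lambda/2})^N$, which tends to zero uniformly in $N\ge1$.

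\emph{Step 2: the fit on $\omega$.} Let
\[
\mathcal G=\{K_\theta g-K_{\theta'}g':\ \theta,\theta'\in\Theta,\ \|g\|_\cE\le1,\ \|g'\|_\cE\le1\}.
\]
By~\eqref{eq:approx}, the unit ball of $\cE$ lies within $1/n$, in $L^\infty(\Omega)$, of a bounded subset of a space of dimension at most $(j_n+1)^d$. With~\eqref{eq:holder}, this gives a uniformly bounded $C/n$-net of $\mathcal G$ in the supremum norm, of logarithmic cardinality at most $\mathcal H=C(\log n)^{d+1}$.

Apply the Gaussian tail bound, Bernstein's inequality and a union bound. With probability tending to one, every $v$ in the net satisfies
\[
|\langle\vr,v\rangle_n|\le2\sqrt{\mathcal H}\,|v|_n,\qquad\sqrt n\,\|v\|_{L^2(\omega)}\le C\big(|v|_n+\sqrt{\mathcal H}\big).
\]
Hence, simultaneously for all $W>0$ and all $w$ within $CW/n$ of $W\mathcal G$ in the supremum norm,
\begin{equation}\label{eq:emp}
|\langle\vr,w\rangle_n|\le2\sqrt{\mathcal H}\,|w|_n+CW,\qquad\sqrt n\,\|w\|_{L^2(\omega)}\le C\big(|w|_n+W\sqrt{\mathcal H}\big).
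\end{equation}

Let $\hat h$ be the minimiser in~\eqref{eq:J} at $\hat\eta$, and put $\hat z=\hat t(f+\hat h)$. We apply~\eqref{eq:emp} to $w=\tilde K_{\hat\theta}\hat z-u$, with $W=C(\log n+\|\hat h\|_{H_{\hat\eta}})$. The log-determinant is nonnegative, so~\eqref{eq:level} gives
\[
|w|_n^2+\|\hat h\|_{H_{\hat\eta}}^2\le2\langle\vr,w\rangle_n+2\Lambda\le4\sqrt{\mathcal H}\,|w|_n+C\|\hat h\|_{H_{\hat\eta}}+C\Lambda .
\]
Thus $|w|_n+\|\hat h\|_{H_{\hat\eta}}\le C\sqrt\Lambda$. By~\eqref{eq:emp} and~\eqref{eq:mesh}, the function $w_1=K_{\hat\theta}\hat z-u$ satisfies $\|w_1\|_{L^2(\omega)}\le n^{-1/2}e^{Cm_n}$.

\emph{Step 3: from the fit to the parameter.} Put $g=\hat z-t_0z$, so that $\|g\|_\cE\le e^{Cm_n}$. All members of the family equal $A$ on $B$, and hence $L_Aw_1=g$ there. Lemma~\ref{lem:extrap} yields
\begin{equation}\label{eq:source}
\sup_{\bD_{R_0}}|\hat z-t_0z|\le n^{-1/2}e^{Cm_n}.
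\end{equation}
Finally, $t_0(K_{\hat\theta}-K_{\theta_0})z=w_1-K_{\hat\theta}g$, and the right side has norm at most $n^{-1/2}e^{Cm_n}$ in $L^2(B)$. Lemma~\ref{lem:stability} and $c(z)\ge1/\log n$ complete the proof of (a).

\subsection{Lower bound}
We take $\varkappa_0=s_0=\ell_0=1$, again without loss. The idea is to repeat the construction in~\eqref{eq:lift} with a Gaussian mollifier and to control the error. Choose $\delta$ such that every $a_\theta$ equals $A$ on $\omega_{3\delta}\subset\Omega$. For $\theta,\theta'\in\Theta$ and $v\in L^2(\Omega)$, put
\[
w=(L_{a_{\theta'}}^{-1}-L_{a_\theta}^{-1})v,\qquad\Gamma=|\theta-\theta'|\,\|v\|_{L^2(\Omega)} .
\]
Then $L_Aw=0$ in $\omega_{3\delta}$, so $\sup_{\omega_\delta}|w|\le C\Gamma$. For a large integer $m$, let $\rho_m$ be the density of $\mathcal N(0,A/m)$, and set $\tilde w=\rho_m*(1_{\omega_\delta}w)$ and $g=L_A\tilde w$. For some $c_0\in(0,1)$ the following bounds hold.
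\begin{itemize}
\item On $\omega$, $|\tilde w-w|\le Ce^{-c_0m}\Gamma$, by the mean value property and the Gaussian tail.
\item Outside $\omega_{2\delta}$, $\tilde w$ and its first two derivatives are bounded by $Ce^{-c_0m}\Gamma$.
\item The function $g$ is entire, and $\sup_{\bD_{4R_0}}|g|\le e^{Cm}\Gamma$.
\end{itemize}

Let $\chi\in C_c^\infty(\omega_{3\delta})$ equal one on $\omega_{2\delta}$. The second bound gives $\|L_{a_\theta}(\chi\tilde w)-g\|_{L^\infty(\Omega)}\le Ce^{-c_0m}\Gamma$. With the first, it follows that $\sup_\omega|K_\theta g-w|\le Ce^{-c_0m}\Gamma$. Now apply~\eqref{eq:trunc} with $R=4R_0$ and $j=C_1m$, for a sufficiently large integer $C_1$. Then $Mv:=T_jg$ is linear in $v$, and
\begin{equation}\label{eq:M}
\sup_\omega|K_{\theta'}v-K_\theta(v+Mv)|\le Ce^{-c_0m}\Gamma,\qquad\|Mv\|_H\le m^{C_2m}\Gamma .
\end{equation}

Take $m=\lfloor c_1m_n\rfloor$, with $c_1$ so small that $m^{C_2m}\le n^{1/4}$. Choose $\theta,\theta'$ at distance $n^{-1/2}e^{c_0m/2}$. We compare the data generated by the three fields $K_{\theta'}z$, $K_\theta(z+Mz)$ and $K_\theta z$.

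For the first two, condition on $z$ and on the sensors. The data are then Gaussian with identity covariance. By~\eqref{eq:M}, the total variation distance is at most
\[
C\sqrt n\,e^{-c_0m}|\theta-\theta'|\,\mathbb E\|z\|_{L^2(\Omega)}=O(e^{-c_0m/2}).
\]

For the last two, note that $\|M\|_{L^2(\Omega)\to H}\le n^{-1/4+o(1)}$. So $\|Mf\|_H$ and the Hilbert--Schmidt norm $\|M\|_{\rm HS}$ on $H$ tend to zero. In the basis $(\varphi_\alpha)$, passing from $z$ to $z+Mz$ replaces the standard Gaussian sequence $\xi$ by $(I+M)\xi+Mf$. The Kullback--Leibler divergence between these laws is $O(\|M\|_{\rm HS}^2+\|Mf\|_H^2)$, which tends to zero.

Thus the laws of $n$ readings under $\theta$ and $\theta'$ are at total variation distance $o(1)$. Under one of them, any estimator errs by at least $|\theta-\theta'|/2$ with probability at least $1/2-o(1)$. This proves (b). \qed

\section{Proof of Proposition~\ref{prop:scale}}
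\label{app:scale}
It suffices to estimate $t=1/\varkappa$, and we take $s_0=\ell_0=1$. For $|\alpha|\le m_n/2$ we have $\sqrt{\alpha!}\le n^{1/4}$. By~\eqref{eq:source} and~\eqref{eq:cauchy}, with probability tending to one, all these coefficients of the fitted source satisfy
\[
|\hat z_\alpha-t_0(f_\alpha+\xi_\alpha)|\le n^{-1/4+o(1)}.
\]
Their number is of order $m_n^d$, and $\sum_\alpha f_\alpha^2=\|f\|_H^2<\infty$. So their root mean square is $t_0+O_\bP(m_n^{-d/2})$.

Conversely, by~\eqref{eq:approx}, replacing $z$ by $Tz$ changes the law of the data by $O(n^{-1/2})$ in total variation. After this replacement, the data depend on $t$ only through the $O(m_n^d)$ independent variables $t(f_\alpha+\xi_\alpha)$ with $|\alpha|\le j_n$. The Kullback--Leibler divergence between two values $t,t'$ is therefore at most $C(t-t')^2(m_n^d+\|f\|_H^2)$. Taking $|t-t'|$ to be a small multiple of $m_n^{-d/2}$ and applying Pinsker's inequality gives the lower bound. \qed

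\end{document}
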